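# Cutting from the Top: Optimal Differentially Private Early Stopping in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lumberjack (Lebeda, Erb, Cebere and Bellet, 2026) privately prunes a tree of height $h$ by comparing node scores with a threshold. It applies whenever scores are monotone along paths and each record affects only one path. Counts have both properties, but split gains are not monotone. We determine the cost of dropping monotonicity. For $\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/h$, the optimal error on binary trees is
$$\Theta\!\left(\frac{\min\{h,\log(1/\delta)\}\cdot\log h}{\varepsilon}\right).$$
The lower bound holds for the rule "split if this removes at least $\tau$ training errors", and against every mechanism, including those that inspect the whole tree first. Its proof shows that branching prevents a mechanism from hiding noise shared along a path. Our matching algorithm reduces the error under pure privacy from $O(h^2/\varepsilon)$ to $O(h\log h/\varepsilon)$.

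## 1 Introduction

A decision tree learner needs a rule for when to stop splitting. Under differential privacy (DP) this is costly, because one record takes part in a decision at every level. Lebeda et al. [1] stop when a node contains too few records. Using overlapping binary searches, they implement this rule with error $O(\sqrt{\log h}\,\log(1/\delta)/\varepsilon)$, regardless of the size of the dataset.

A footnote in their Appendix B identifies the two properties the method needs. A record must change scores along only one root-to-leaf path, and a child must never score higher than its parent. The first property holds for every statistic of the records in a node. The second fails for rules based on the gain of a split, which are standard for the greedy forests that [1] proposes as future work.

On a single path, monotonicity is not needed for small error: the sparse vector technique (SVT) finds the first low score with error $O(\log h/\varepsilon)$ [7]. However, Appendix D of [1] exposes a gap in an earlier attempt to use SVT on trees. The noisy threshold must stay secret, and the other branches reveal it. This defeats one analysis, but leaves open whether some other mechanism extends the guarantee of [1] beyond monotone scores. We show that none does.

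**Contributions.** Our main result determines the optimal error up to constants.

**Theorem 1 (Informal).** *Let $h$ be sufficiently large, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon^2/h$, and $\kappa=\min\{h,\ln(1/\delta)\}$. The optimal worst-case error of $(\varepsilon,\delta)$-DP early stopping on binary trees of height $h$ is $\Theta(\kappa\log h/\varepsilon)$.*

The lower bound (Theorem 3) needs only one feature, binary labels and public midpoint splits. It exceeds the bound $\Omega(\kappa/\varepsilon)$ inherited from histograms by a factor $\log h$. Neither depth nor the number of nodes explains this factor alone. For example, SVT handles $2^h$ disjoint paths of length $h$ with error $O(h/\varepsilon)$ under pure DP, whereas a binary tree requires $\Omega(h\log h/\varepsilon)$.

The upper bound (Theorem 2) is a top-down algorithm. For pure DP, it replaces the shared threshold noise of SVT by one variable per leaf that is almost always zero.

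## 2 Preliminaries

**Differential privacy.** Datasets $D\sim D'$ are neighbors if one is obtained by adding a record to the other. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in G]\le e^\varepsilon\Pr[\mathcal M(D')\in G]+\delta$ for all neighbors and all sets $G$. For datasets that differ in $r$ records, group privacy gives the same inequality with parameters $(r\varepsilon,re^{r\varepsilon}\delta)$ [7].

**Problem setup.** We are given a public rooted tree with at most $h$ nodes on each root-to-leaf path. Each node has a score $q_v(D)$. The scores are *path-local* if, for all $D\sim D'$, there is a root-to-leaf path on which they change by at most 1 and outside which they do not change. A mechanism returns an ancestor-closed set $S$ of nodes to split.

Given a threshold $\tau$, we call $S$ *$\alpha$-correct* if:

1. $S$ contains no node with score at most $\tau-\alpha$;
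2. $S$ contains $v$ whenever $v$ and all its ancestors have score at least $\tau+\alpha$.

A mechanism is *$(\alpha,\beta)$-accurate* if on every dataset its output is $\alpha$-correct with probability at least $1-\beta$. For counts, this is the heavy hitter guarantee of [1].

**Misclassification gain.** Let $\mathcal T_h$ be the tree of binary strings of length less than $h$. A record consists of a *cell* in $\{0,1\}^h$ and a label in $\{-1,+1\}$. The *signed count* $\sigma(v)$ is the sum of the labels of the records whose cell extends $v$. Under majority voting, splitting $v$ lowers the number of training errors by
$$\operatorname{gain}(v)=\tfrac12\big(|\sigma(v0)|+|\sigma(v1)|-|\sigma(v)|\big).$$
This equals $\min\{|\sigma(v0)|,|\sigma(v1)|\}$ if the children have opposite signs, and 0 otherwise. The gain is path-local.

## 3 Related Work

**Heavy hitters in trees.** Count-based pruning was studied before Lumberjack in [4, 5, 6]. Since then, Bao et al. [2] have reduced the dependence on the height to $\log\log h$ for fixed $\varepsilon$ and $\delta$. Lebeda and Wu [3] obtained the optimal pure-DP error $\Theta(h/\varepsilon)$. Both results use monotonicity, and Theorem 3 separates early stopping from the bounds for counts in [1] and [3]. The lower bound in [1] comes from sparse histograms [10]. The lower bounds in [5] concern numerical estimates of the counts.

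**Sparse vector with individual charging.** Kaplan, Mansour and Stemmer [8] and Cohen and Lyu [9] analyze threshold tests that use no shared threshold noise, at the price of a factor of about $\log(1/\delta)$. Such tests do work on trees, and related arguments underlie [2] and the corrected version of [4]. Our approximate-DP algorithm follows this approach with a different noise profile. Our lower bound shows that, for early stopping, the product of $\log(1/\delta)$ and $\log h$ is inherent.

**Lower bound techniques.** Dagan and Kur [11] prove a logarithmic obstruction for mechanisms that add independent bounded noise. We assume no independence and instead derive it from branching. Our Lemma 5 is a multiplicative version, for trees, of the pinning or correlation rounding lemma [12, 13]. We also use the cut-and-paste identity from communication complexity [14].

## 4 Private Early Stopping for Hierarchical Data

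**Baseline.** Adding Laplace noise of scale $h/\varepsilon$ to every score gives pure DP with error $O(h^2/\varepsilon)$ on a binary tree. Under approximate DP, the threshold tests of [9], with the deterministic guards of [1, 2], give error $O(\log(1/\delta)\log(h/\delta)/\varepsilon)$. Guarded Gaussian tests give $O(\sqrt h\log(h/\delta)/\varepsilon)$.

### 4.1 A Top-Down Algorithm

**Overview of the approach.** Each visited node is kept with probability $e^{-r}$, where the *rate* $r$ grows as the score falls. Rates below $1/h$ may grow quickly, since they add up to at most 1 on a path. Larger rates must grow slowly, since the privacy loss is proportional to the total rate of the kept nodes on the affected path.

A large total is unlikely, so approximate DP can charge that event to $\delta$. Pure DP cannot. We therefore let each leaf, with tiny probability, discount all rates on its own path. If a path survives implausibly large rates, the most likely explanation is that it received a discount. This keeps the privacy loss bounded on every output.

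> **Algorithm 1.** The parameters are $\varepsilon$ and $\ell\ge1$. Set $t_0=4/\varepsilon$, $t_1=4(\ell+1)/\varepsilon$ and $\alpha=t_1\ln(h\ell)$. Let $\phi(y)=e^{y/t_0}/h$ for $y\le0$ and $\phi(y)=e^{y/t_1}/h$ for $y>0$.
>
> 1. In the *pure variant*, each leaf $z$ independently draws an integer $j_z\ge0$ with $\Pr[j_z=j]=(1-e^{-\ell})e^{-\ell j}$. In the *approximate variant*, $j_z=0$.
> 2. Visit the root. At a visited node $v$, let $y_v=\tau-q_v(D)$ and $r_v=\phi(y_v)\exp(-\sum_z j_z)$, summing over the leaves in the subtree of $v$. Keep $v$ with probability $e^{-r_v}$, using a fresh coin.
> 3. In the approximate variant, override the coin: keep $v$ if $y_v\le-\alpha$ and drop it if $y_v\ge\alpha$.
> 4. Visit the children of every kept node. Return the set $S$ of kept nodes.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\beta,\delta\in(0,1)$. Consider path-local scores on a tree with $N$ nodes and height $h\ge3$, and let $\alpha=4(\ell+1)\ln(h\ell)/\varepsilon$.*

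*(a) With $\ell=\ln(2N/\beta)$, the pure variant is $\varepsilon$-DP and $(\alpha,\beta)$-accurate.*

*(b) With $\ell=\ln(5h/\delta)$, the approximate variant is $(\varepsilon,\delta)$-DP and $(\alpha,0)$-accurate.*

The proof is in Appendix A. For the upper bound in Theorem 1, use (b) if $\ln(1/\delta)\le h$. Otherwise use (a) with $N<2^h$ and $\beta=1/3$. In both cases $\ell=O(\kappa)$.

**Comparison with prior work.** The table lists the error multiplied by $\varepsilon$, omitting constants.

| | $\delta=0$ | $e^{-h}\le\delta\le\varepsilon^2/h$ |
|---|---|---|
| Upper bound for counts | $h$ [3] | $\sqrt{\log h}\,\log(1/\delta)$ [1] |
| Path-local scores, histogram lower bound | $h$ | $\log(1/\delta)$ |
| Path-local scores, baselines | $h^2$ | $\min\{\sqrt h,\log(1/\delta)\}\log(1/\delta)$ |
| **Path-local scores, optimal** | $h\log h$ | $\log h\,\log(1/\delta)$ |

### 4.2 Lower Bound for Branching Trees

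**Theorem 3.** *There are absolute constants $c,h_0>0$ with the following property. Let $h\ge h_0$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/h$. Suppose an $(\varepsilon,\delta)$-DP mechanism is $(\alpha,1/3)$-accurate for the misclassification gain on $\mathcal T_h$ at some threshold $\tau\ge\alpha$. Then*
$$\alpha\ge c\,\frac{\min\{h,\ln(1/\delta)\}\,\ln h}{\varepsilon}.$$

The condition $\tau\ge\alpha$ only excludes the trivial case in which keeping every node is correct.

We give the intuition here and the proof in Appendix B. Assign independent random gains to the nodes of a tree with $m$ levels and high degree, and pick a random path. Show an observer the output and all gains to the left of this path. A record on the path changes none of those gains, so it remains protected.

The first step is that, for this observer, the gains on the path are nearly independent. Indeed, suppose that learning a typical subtree would change the observer's beliefs about its ancestors. Then the many subtrees to its left would already have done so. This is a general form of the leak described in [1].

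The second step exploits independence. Start with all gains on the path at $\tau+\alpha$, so that the path survives. Lowering them all by about $\kappa/\varepsilon$ reduces the likelihood of the observer's view by at most a factor $e^{O(\kappa)}$. By independence, one half of the path accounts for at most half of the loss in log-likelihood. Restore the other half, and lower the chosen half again. After $\log_2m$ rounds, one gain has fallen by about $\kappa\log m/\varepsilon$, yet the view remains plausible. This contradicts accuracy unless $\alpha$ is of that order.

When $\log(1/\delta)$ is close to $h$ or larger, the degree is too small for this argument. We then use the fact that distant levels decouple more precisely than adjacent ones.

**Remark.** The hard datasets have $2^{O(h)}(\tau+1/\varepsilon)$ records. Take $h$ to be a small constant times $\log n$, with $\tau,1/\varepsilon\le\sqrt n$ and $\delta\le\varepsilon^2/n$. Then the error is $\Omega(\log n\log\log n/\varepsilon)$ already on datasets of at most $n$ records. For $h\gg\log(1/\delta)$ the hard datasets are larger than $1/\delta$. In that range the theorem limits size-independent guarantees, which is the kind given in [1, 2].

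## 5 Conclusion

The guarantee of Lumberjack cannot be extended to all path-local scores. Early stopping costs a factor $\Theta(\log h)$ more than a flat histogram, under both pure and approximate DP.

Our bounds are asymptotic, and the constants in Theorem 3 are not optimized. We make no lower bound claim for Gini or entropy gains, or for the bottom-up hierarchical heavy hitters problem of [4].

## A Proof of Upper Bound (Theorem 2)

**Accuracy.** Suppose all $j_z$ are zero. If $y_v\ge\alpha$, then $r_v\ge\ell$, so the coin keeps $v$ with probability at most $e^{-\ell}$. If $y_v\le-\alpha$, then $r_v\le e^{-\ell}$ because $\alpha\ge t_0\ell$, so the coin drops $v$ with probability at most $e^{-\ell}$. The output is $\alpha$-correct unless one of these mistakes occurs.

The approximate variant overrides all such mistakes. In the pure variant, a union bound over the leaves and the coins gives failure probability at most $2Ne^{-\ell}=\beta$.

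**A derivative bound.** Fix $D\sim D'$, and let $\Pi$ be the affected path, with leaf $z$. Interpolate linearly between the two score vectors, and write $\partial$ for the derivative in the interpolation parameter, which ranges over $[0,1]$. Except at finitely many points,
$$|\partial r_v|\le \frac{r_v}{t_1}+\frac1{ht_0},\qquad |\partial\ln r_v|\le\frac1{t_0}.$$

Fix all discounts other than $j_z$. The coins outside $\Pi$ then depend neither on $j_z$ nor on the choice between $D$ and $D'$. Thus $S$ is a post-processing of $S\cap\Pi$.

Given $j_z$, and without overrides, a particular value of $S\cap\Pi$ has probability $p=e^{-\Lambda}(1-e^{-r_u})$. Here $\Lambda=\sum_{v\in S\cap\Pi}r_v$ and $u$ is the first dropped node. The second factor is absent if all of $\Pi$ is kept. Since $r/(e^r-1)\le1$,
$$|\partial\ln p|\le\Lambda/t_1+2/t_0.\tag{1}$$

**Pure variant.** Write $p_j$ and $\Lambda_j=e^{-j}\Lambda_0$ for these quantities when $j_z=j$, and let $w_j=\Pr[j_z=j]\,p_j$. By concavity, $1-e^{-r/e}\ge(1-e^{-r})/e$. Hence
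$$w_{j+1}\ge e^{-\ell-1}e^{(1-1/e)\Lambda_j}w_j\ge e^{-\ell-1}e^{\Lambda_j/2}w_j.$$
Summing gives $\sum_jw_je^{\Lambda_j/2}\le e^{\ell+1}\sum_jw_j$. By Jensen's inequality, the $w$-weighted mean of $\Lambda_j$ is at most $2(\ell+1)$. Together with (1),
$$\Big|\partial\ln\sum_jw_j\Big|\le\frac{2(\ell+1)}{t_1}+\frac2{t_0}=\varepsilon.$$
Integrating proves $\varepsilon$-DP.

**Approximate variant.** First ignore the overrides on $\Pi$. On $D$, the event $\Lambda>\ell$ requires keeping the shortest prefix of $\Pi$ whose total rate exceeds $\ell$. It therefore has probability at most $e^{-\ell}$.

For any other outcome, $\Lambda\le e^{1/t_0}\ell\le2\ell$ throughout the interpolation, so (1) bounds the privacy loss by $\varepsilon$. On either dataset, the overrides change the law of $S\cap\Pi$ by at most $he^{-\ell}$ in total variation. The additive privacy parameter is thus at most $(1+(1+e^\varepsilon)h)e^{-\ell}\le\delta$. ∎

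## B Proof of Lower Bound (Theorem 3)

We prove $\alpha=\Omega(\lambda\log h/\varepsilon)$ whenever $\delta\le\varepsilon e^{-\lambda}$ and one of the following holds:

- **Case I:** $\ln h\le\lambda\le\sqrt h$.
- **Case II:** $\lambda=h$.

This suffices. The hypothesis on $\delta$ gives $\lambda_0:=\ln(\varepsilon/\delta)\ge\max\{\ln h,\frac12\ln(1/\delta)\}$. If $\lambda_0\le\sqrt h$, use Case I. Otherwise use Case II at height $h'=\lfloor\min\{h,\lambda_0\}\rfloor\ge\lfloor\sqrt h\rfloor$. A mechanism for height $h$ yields one for height $h'$ by padding cells with zeros and truncating the output.

Throughout, $h$ is sufficiently large. Let $m$ be the power of two in $(h^{1/4}/2,h^{1/4}]$, and set
$$b=\Big\lfloor \frac h{2m}\Big\rfloor,\quad B=2^b,\quad \omega=\frac{\ln B}{10},\quad K=h^2,\quad U=K^2,\quad \rho=(9K)^{-m}.$$
We repeatedly use
$$\omega=\Theta(h^{3/4}),\qquad \ln(1/\rho)=O(h^{1/4}\log h),\qquad h/30\le m\omega\le h/28.\tag{2}$$
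Let $g=\lceil1/\varepsilon\rceil$ and $A=\lceil(2\alpha+1)/g\rceil$. It is enough to show $A=\Omega(\lambda\log h)$, so we may assume $A\le K$.

### B.1 Encoding values as gains

Let $V$ be the set of sequences of length $1,\dots,m$ over $\{0,1\}^b$. We view it as a $B$-ary tree whose root is the empty sequence.

**Lemma 4.** *There are nodes $v_u\in\mathcal T_h$ for $u\in V$, and datasets $D(x)$ of size $2^{O(h)}(\tau+1/\varepsilon)$ for $x\in\{-U,\dots,U\}^V$, with these properties.*

*(a) Adding 1 to $x$ on consecutive nodes of one path changes at most $2g$ records.*

*(b) Let $S$ be $\alpha$-correct for $D(x)$, and let $z$ be a leaf of $V$. If $x_u\le0$ on the whole path to $z$, then $v_z\in S$. If $x_u\ge A$ somewhere on that path, then $v_z\notin S$.*

*Proof.* For $u=(w_1,\dots,w_i)$, let $c_u$ be the string $(0w_110)\cdots(0w_i10)$. Let $v_u$ be its parent, which we call *special*. Fix a cell $e_u$ extending $c_u1$; this is possible since $m(b+3)+1\le h$. Note that $e_{u'}$ extends $c_u$ exactly when $u$ is a prefix of $u'$.

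Put $\tau^+=\lceil\tau+\alpha\rceil$, $\Gamma=2g|V|U$ and $H=\tau^++2\Gamma$. Define base signed counts from the top down, starting with 0 at the root.

- A nonspecial node with count $s$ gives $|s|+H$ to child 0 and $s-|s|-H$ to child 1.
- A special node with count $s$ gives $\tau^+$ to child 0 and $s-\tau^+$ to child 1.

Every special node is child 1 of a nonspecial node, so its count is at most $-H$.

Now let $\Delta_u=x_u-\sum_{u'\text{ child of }u}x_{u'}$, and subtract $g\Delta_u$ from the signed count of cell $e_u$. Form $D(x)$ by placing $|s|$ records with label $\operatorname{sign}(s)$ in each cell of signed count $s$. Base counts have magnitude at most $2^hH$, which gives the size bound. The change in (a) alters at most two of the $\Delta_u$, each by 1. This proves (a).

Every signed count is within $\Gamma$ of its base value, and $\sigma(c_u)=\tau^+-gx_u$ by telescoping. Hence nonspecial nodes have gain at least $H-\Gamma\ge\tau^+$, and
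$$\operatorname{gain}(v_u)=\max\{0,\tau^+-gx_u\}.$$
This is at least $\tau+\alpha$ if $x_u\le0$, and at most $\tau-\alpha$ if $x_u\ge A$. The special nodes on the path to $v_z$ are exactly the $v_u$ with $u$ a prefix of $z$. This proves (b). ∎

### B.2 Branching forces independence

Draw $X_u$, $u\in V$, independently from $\pi(a)\propto e^{-|a|/K}$ on $\{-U,\dots,U\}$. The normalizing constant lies in $[1,2K+1]$. Therefore $\pi(a)\ge1/(9K)$ for $0\le a\le K$, and $\pi(U)\le e^{-K}$.

Let $S$ be the output on $D(X)$, and let $C$ be the event that it is $\alpha$-correct. Independently, pick a uniform leaf $P$ of $V$. Let $\xi=(\xi_1,\dots,\xi_m)$ be the values of $X$ on the path to $P$.

Say that $u$ is *left of* $u'$ if neither is a prefix of the other and $u$ comes first lexicographically. The *view* is
$$W=\big(S,\;P,\;(X_u)_{u\text{ left of }P}\big).$$
Write $Q(\cdot)=\Pr[\cdot\mid W]$ for the posterior and $\mu_j(a)=Q(\xi_j=a)$ for its marginals.

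**Lemma 5.** *Let $0\le i<j\le m$ and $\gamma>0$. Let $E$ be an event determined by $(\mathbf 1_C,\xi_1,\dots,\xi_i)$, and let $F$ be an event determined by $\xi_j$. Then*
$$\mathbb E\left[\left(\frac{Q(E\cap F)-Q(E)Q(F)}{Q(E)+\gamma}\right)^2\right]\le\frac{\ln(1+1/\gamma)}{2B^{\,j-i}}.$$

*Proof.* Condition on the length-$i$ prefix of $P$. Then $E$ is a fixed event in terms of $(X,S)$. Let $u_1,\dots,u_T$ be the level-$j$ descendants of this prefix from left to right, so $T=B^{j-i}$. Let $\mathcal G_t$ be the σ-field generated by $S$ and the values left of $u_t$. Let $\mathcal G_{T+1}$ be generated by $(X,S)$. Put $M_t=\gamma+\Pr[E\mid\mathcal G_t]$.

Now fix $P=z$ in the subtree of $u_t$. The view generates a σ-field $\mathcal H$ with $\mathcal G_t\subseteq\mathcal H\subseteq\mathcal G_{t+1}$, and $F$ is $\mathcal G_{t+1}$-measurable. Let $M=\gamma+Q(E)$. Then $M=\mathbb E[M_{t+1}\mid\mathcal H]$ and $M_t=\mathbb E[M\mid\mathcal G_t]$.

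Let $\widetilde Q$ be the probability measure with density $M_{t+1}/M$ relative to $Q$. Since $F$ is $\mathcal G_{t+1}$-measurable,
$$\widetilde Q(F)-Q(F)=\frac{Q(E\cap F)-Q(E)Q(F)}{Q(E)+\gamma}.$$
Pinsker's inequality bounds the square of this by $\frac12\mathbb E[\ln(M/M_{t+1})\mid\mathcal H]$. By Jensen's inequality, $\mathbb E\ln M\le\mathbb E\ln M_t$. So the expected square is at most $\frac12(\mathbb E\ln M_t-\mathbb E\ln M_{t+1})$.

Finally, average over $z$. The index $t$ is uniform, the sum telescopes, and every $M_t$ lies in $[\gamma,1+\gamma]$. ∎

### B.3 Fixing one view

A *pattern* is an event that fixes some coordinates of $\xi$ to values in $\{0,\dots,K\}$. There are at most $1/\rho$ patterns, and each has probability at least $\rho$. A *step* is a pair of patterns $(E,E')$ of one of two types.

- **Type 1:** $E=\{\xi=a\mathbf 1_I\}$ and $E'=\{\xi=(a+1)\mathbf 1_I\}$, where $I\subseteq[m]$ is an interval.
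- **Type 2:** $E=\{\xi_i=a_i\ \forall i\in I\}$ and $E'=\{\xi_i=a_i+1\ \forall i\in I\}$, where $I\subseteq[m]$ is arbitrary.

**Lemma 6.** *For every step and every set $G$ of views,*
$$\Pr[W\in G\mid E]\le e^5\Pr[W\in G\mid E']+220e^{-\lambda}.$$

*Proof.* Let $f(x)=\Pr[W\in G\mid\xi=x]$. The vector $\xi$ is independent of $P$ and the values off the path. Given those, $W$ is a function of $S$. Since $g\varepsilon\le2$, Lemma 4(a) and group privacy give
$$f(x)\le e^4f(x+\mathbf 1_I)+219e^{-\lambda}$$
for every interval $I$ such that both vectors are in range. This covers Type 1.

For Type 2, apply the inequality with the interval $[m]$ and average over $x$ conditioned on $E$. The vectors with a coordinate equal to $U$ have total probability at most $me^{-K}\le e^{-\lambda}$. Every other $x$ satisfies $\Pr[\xi=x\mid E]\le e^{m/K}\Pr[\xi=x+\mathbf 1\mid E']$, and $m\le K$. ∎

Let $O=\{\xi=0\}$. For a view $w$ that is possible under $O$, define the likelihood ratio
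$$L(E)=\frac{\Pr[W=w\mid E]}{\Pr[W=w\mid O]}=\frac{Q(E)}{\Pr[E]}\cdot\frac{\Pr[O]}{Q(O)}.\tag{3}$$

**Lemma 7.** *For any family of at most $e^{\lambda/3}$ steps, some view has all the following properties.*

*(a) $Q(O\cap C)\ge\rho/15$.*

*(b) Let $0\le i<j\le m$ and $0\le a\le K$. If $E$ is $C$ or a pattern on the first $i$ coordinates, then*
$$|Q(E\cap\{\xi_j=a\})-Q(E)\mu_j(a)|\le B^{-(j-i)/4}\big(Q(E)+e^{-h}\big).$$

*(c) For every step in the family, $L(E)\ge e^{-\lambda/2}$ implies $L(E')\ge e^{-6}L(E)$.*

*(d) For every $j$, $\mu_j(0)\ge\rho/15$ and $\mu_j(A)\le2B^{-j/4}$.*

*Proof.* Accuracy gives $\Pr[C\mid O]\ge2/3$, so $\Pr[O\cap C]\ge2\rho/3$. Draw the view conditioned on $O\cap C$. By Bayes' rule, (a) fails with probability at most $(\rho/15)/(2\rho/3)=1/10$.

By Lemma 5 with $\gamma=e^{-h}$ and Markov's inequality, each inequality in (b) fails with unconditional probability at most $hB^{-1/2}$. There are $O(m^2K/\rho)$ of them, and conditioning costs a factor at most $3/(2\rho)$. By (2), the total is $o(1)$.

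For a step, let $G$ be the set of views that violate (c). Lemma 6 gives
$$\Pr[W\in G\mid E]\le e^{-1}\Pr[W\in G\mid E]+220e^{-\lambda},$$
so $\Pr[W\in G\mid E]\le350e^{-\lambda}$. Since $L(E)\ge e^{-\lambda/2}$ on $G$, we get $\Pr[W\in G\mid O\cap C]\le525e^{-\lambda/2}$. The union bound over the family is $o(1)$, because $\lambda\ge\ln h$.

Hence some view satisfies (a), (b) and (c). The first part of (d) follows from (a). Also, (a) and Lemma 4(b) imply that $v_P\in S$ in this view. By Lemma 4(b) again, $Q(C\cap\{\xi_j=A\})=0$. Now apply (b) with $i=0$ and $E=C$, noting that $Q(C)\ge\rho/15\ge e^{-h}$. ∎

### B.4 Case I: halving the path

Let $t=\lfloor\lambda/30\rfloor$, and suppose for contradiction that $A\le t\log_2m$. Consider the Type 1 steps with $I$ dyadic and $a<A$. Since $m\le e^{\lambda/4}$, there are at most $2mA\le e^{\lambda/3}$ of them. Fix a view from Lemma 7 for this family, and write $L(I,a)=L(\xi=a\mathbf 1_I)$.

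Applying Lemma 7(b) one coordinate at a time gives, for all $x\in\{0,\dots,K\}^m$,
$$\Big|Q(\xi=x)-\prod_i\mu_i(x_i)\Big|\le\eta:=2mB^{-1/4}.$$
Let $I_0,I_1$ be the halves of $I$. Every product measure $\nu$ satisfies $\nu(a\mathbf 1_I)\nu(0)=\nu(a\mathbf 1_{I_0})\nu(a\mathbf 1_{I_1})$. The prior satisfies this exactly, and $Q$ satisfies it up to an additive $4\eta$. By (3) and Lemma 7(a),
$$|L(I,a)-L(I_0,a)L(I_1,a)|\le900\,\eta\,\rho^{-3}\le e^{-\lambda},\tag{4}$$
where the last inequality uses (2) and $\lambda\le\sqrt h$.

Put $a_r=\min\{rt,A\}$. We claim that for $r=0,\dots,\log_2m$, some dyadic interval $I$ of length $m/2^r$ has $L(I,a_r)\ge e^{-\lambda/4}$.

For $r=0$ we have $L([m],0)=1$. Given the claim for $r<\log_2m$, apply Lemma 7(c) at most $t$ times. As $6t\le\lambda/5$, the ratio stays at least $e^{-0.45\lambda}$, so every application is valid. By (4),
$$L(I_0,a_{r+1})\,L(I_1,a_{r+1})\ge e^{-0.45\lambda}-e^{-\lambda}\ge e^{-\lambda/2}.$$
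One of the two halves proves the claim for $r+1$.

In the end $L(\{j\},A)\ge e^{-\lambda/4}$ for some $j$. By (3), $\mu_j(A)\ge e^{-\lambda/4}\rho^2/15$. By (2), this contradicts $\mu_j(A)\le2B^{-1/4}$. Hence $A>t\log_2m=\Omega(\lambda\log h)$.

### B.5 Case II: thinning the path

Now $\lambda=h$. Fix a view from Lemma 7 for all Type 2 steps, of which there are at most $1/\rho\le e^{h/3}$. Let $J=\{m/2+1,\dots,m\}$. For $i\in J$, Lemma 7(d) and (2) give
$$\mu_i(0)\ge e^{-\omega},\qquad \mu_i(A)\le2B^{-m/8}<e^{-m\omega}.$$
For $d=1,2,4,\dots,m$, let $a_i(d)$ be the least $a\ge0$ with $\mu_i(a)<e^{-d\omega}$. Then $1\le a_i(1)\le a_i(2)\le\dots\le a_i(m)\le A$. For $d\le m/2$, put $T_i(d)=a_i(2d)-a_i(d)+1$. We show that for each such $d$, the average of $T_i(d)$ over $J$ is $\Omega(h)$.

**A steep step at each level.** Fix $d$, and let $\bar\mu_i=\max\{\mu_i,e^{-2d\omega}\}$. Over the $T_i(d)$ increments from $a_i(d)-1$ to $a_i(2d)$, the function $\bar\mu_i$ falls by a factor of at least $e^{d\omega}$. So there is $s_i$ with $0\le s_i<a_i(2d)$ and
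$$\bar\mu_i(s_i)=\mu_i(s_i),\qquad \bar\mu_i(s_i+1)\le e^{-d\omega/T_i(d)}\mu_i(s_i).\tag{5}$$

**Combining levels at distance $d$.** Let $I\subseteq J$ be a residue class modulo $d$, so $|I|=m/(2d)$. Let $(E,E')$ be the Type 2 step from $(s_i)_{i\in I}$ to $(s_i+1)_{i\in I}$. We claim that
$$Q(E)\ge\tfrac12\prod_{i\in I}\mu_i(s_i),\qquad Q(E')\le2\prod_{i\in I}\bar\mu_i(s_i+1).\tag{6}$$

For either event, impose its constraints in increasing order of $i$. Let $Q_r$ be the posterior probability of the first $r$ constraints, and let $p_r$ be the product of the corresponding values of $\bar\mu$. Then $p_r\ge e^{-m\omega}\ge e^{-h}$. Also $B^{-d/4}=e^{-2.5d\omega}$ is at most $e^{-\omega/2}$ times any value of $\bar\mu$. As long as $Q_r\le2p_r$, Lemma 7(b) therefore gives
$$Q_{r+1}/p_{r+1}\le Q_r/p_r+3e^{-\omega/2}.$$
For $E$, where $\bar\mu=\mu$, it also gives $Q_{r+1}/p_{r+1}\ge Q_r/p_r-3e^{-\omega/2}$. Since $Q_0=p_0=1$ and $3me^{-\omega/2}\le1/2$, induction proves (6).

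**Applying privacy.** By (3) and (6), $L(E)\ge\rho\,Q(E)\ge\frac\rho2e^{-m\omega}\ge e^{-h/2}$, so Lemma 7(c) applies. As $\Pr[E']\ge e^{-1}\Pr[E]$, it yields $Q(E')\ge e^{-7}Q(E)$. Combining this with (5) and (6),
$$\sum_{i\in I}\frac{d\omega}{T_i(d)}\le7+\ln4<9.$$
Summing over the $d$ residue classes gives $\sum_{i\in J}1/T_i(d)\le9/\omega$. By Cauchy–Schwarz, the average of $T_i(d)$ over $J$ is at least $m\omega/18$.

Finally, sum over the $\log_2m$ values $d=1,2,4,\dots,m/2$. For every $i$ the sum telescopes, so $\sum_dT_i(d)\le A+\log_2m$. Therefore
$$A\ge\Big(\frac{m\omega}{18}-1\Big)\log_2m=\Omega(h\log h).$$
This completes the proof of Theorem 3. ∎
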